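\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\val}{\operatorname{val}}

\title{An arithmetic internal model principle for integer controllers over homomorphically encrypted data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which dynamic references can be tracked by an additively homomorphic controller whose output is an integer combination of quantized tracking errors. The controller may be time-varying and have unlimited memory. The quantizer zooms in by factors from a finite set, and the loop must stay within a bounded number of quantization steps of its steady state under perturbations of one step. Under standard regulation assumptions, we show that exponential zooming is possible if and only if all ratios of eigenvalues of the exosystem are algebraic numbers. For a sinusoid of frequency $\omega$, this means that $\cos\omega$ is algebraic. Apart from finitely many borderline values, we also determine the admissible constant zooming-in factors that exceed the decay rates of the hidden process modes. The Galois conjugates of the reference modes enter both this characterization and a necessary bound on the modulus of the Cayley--Hamilton actuator. As an extension, if the process has no zero on the unit circle, we show that every frequency can be tracked at any prescribed polynomial rate with a finite modulus. A numerical example illustrates the results.
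\end{abstract}

\section{Introduction}

Homomorphic encryption allows a cloud to compute control inputs from measurements that it cannot read \cite{kogiso}. Since plaintexts are integers modulo some $q$, a dynamic controller with non-integer coefficients overflows after finitely many steps \cite{cheon}. The remedies include re-encryption \cite{ksh}, state reset \cite{murguia}, time-varying implementation \cite{kssj} and the direct design of controllers with integer coefficients. Such controllers are usually unstable \cite{schluter}, but one of them stabilizes any given single-input single-output process \cite{llk}. Pisot numbers and their conjugates are used as controller poles in \cite{tavazoei} to shape step responses.

For a reference generated by an exosystem $v_p(k+1)=Sv_p(k)$, Feng and Kim \cite{fk} achieve asymptotic tracking with a finite modulus. They choose the zooming-in factor $\gamma$ of dynamic quantization \cite{brockett} so that $S/\gamma$ is an integer matrix, and their actuator recovers the input from its lower bits by the Cayley--Hamilton theorem. The process and the exosystem are assumed to be rational and exactly known. Rounding $S$ is not harmless, however, because a sinusoid of a rounded frequency drifts out of phase with the true one.

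This paper asks for which real $S$, and which $\gamma$, such a scheme can exist. We use error feedback, so that tracking does not rest on exact process parameters, and we allow every causal integer-linear controller. As in \cite{fk}, the loop must converge as fast as the quantization step. We also require this under perturbations of one step (Definition \ref{def}). Under Assumption \ref{ass}, and with zooming-in factors from a finite set, we find the following.
\begin{enumerate}
\item[1)] An exponentially decreasing step is possible if and only if all ratios of eigenvalues of $S$ are algebraic (Theorem \ref{th2}).
\item[2)] Let $\gamma$ exceed the moduli of the hidden modes of the process and differ from the moduli of its zeros. Then $\gamma$ is admissible if and only if the eigenvalues of $S/\gamma$ are algebraic integers whose unstable Galois conjugates avoid the scaled zeros. These conjugates also force a large modulus on the actuator of \cite{fk} (Theorem \ref{th1}).
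\item[3)] If the unit circle contains the spectrum of $S$ and no zero of the process, then every polynomial rate is attainable with a finite modulus, with no arithmetic condition (Proposition \ref{prop}).
\end{enumerate}

For a time-invariant controller of finite order, the need for algebraic integers follows at once from the internal model principle \cite{fw}. For a time-invariant controller of infinite order, it can be deduced from the theorems of Cantor \cite{cantor} and Fatou \cite{bertin} on integer power series. The difficulty lies with time-varying controllers. They have no transfer function, and they could use better and better approximations of $S$; item 3) shows that this strategy does work at polynomial rates. Our main tool, Lemma \ref{rel}, rules it out at exponential rates. It combines averaging over time with a pigeonhole argument in the spirit of those of Thue and Pisot on powers close to integers \cite{bertin}. To our knowledge, no such restriction was known for time-varying controllers. Our constructions rely on the stabilization theorem of \cite{llk} and on higher-order repetitive control \cite{steinbuch}.

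Section 2 formulates the problem. Section 3 contains the two main results and the extension to transcendental frequencies. Section 4 gives an example, and Section 5 concludes.

\textbf{Notation.} For a matrix or vector $X$, $\|X\|$ is the largest absolute row sum and $|X|_\Sigma$ is the sum of the absolute values of all entries. The $j$-th unit row is $\mathbf e_j$. The quantizer $Q(\cdot)$ rounds each entry to a nearest integer. A causal operator $X$ on sequences is identified with its block lower triangular matrix $(X(k,j))_{0\le j\le k}$. It is \emph{bounded} if the supremum $\|X\|$ of its absolute row sums is finite.

\section{Problem formulation}

\subsection{Preliminaries of encryption and algebraic numbers}

We use an additively homomorphic cryptosystem with modulus $q$, such as that of \cite{paillier}. From encryptions of integer vectors $x_j$ and plaintext integer matrices $G_j$, the cloud can compute a ciphertext whose decryption is $\sum_jG_jx_j \bmod q$.

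A complex number is \emph{algebraic} if it is a root of a nonzero integer polynomial, and an \emph{algebraic integer} if this polynomial can be taken monic. Its \emph{conjugates} are all the roots of its minimal polynomial over $\mathbb Q$, itself included.

\subsection{Tracking control by integer controllers}

The process and the reference are
\begin{align}
x_p(k+1)&=Ax_p(k)+Bu(k)+d(k), & y_p(k)&=Cx_p(k),\\
v_p(k+1)&=Sv_p(k), & r(k)&=Hv_p(k),
\end{align}
with $x_p\in\mathbb R^n$, $u\in\mathbb R^w$, $y_p,r\in\mathbb R^p$, $v_p\in\mathbb R^v$ and real matrices. We call $z\in\mathbb C$ a \emph{zero} of the process if
\begin{equation}\label{ros}
\operatorname{rank}\begin{bmatrix}A-zI&B\\ C&0\end{bmatrix}<n+p .
\end{equation}
The following assumption holds throughout.

\begin{assumption}\label{ass}
The pair $(A,B)$ is stabilizable and $(A,C)$ is detectable. Every eigenvalue $\lambda_1,\dots,\lambda_v$ of $S$ has modulus at least one and is neither an eigenvalue of $A$ nor a zero.
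\end{assumption}

In particular, $p\le w$ and there are finitely many zeros. Let $\rho_0<1$ be the largest modulus of a hidden mode, i.e., an uncontrollable or unobservable eigenvalue of $A$, with $\rho_0=0$ if there is none.

A \emph{schedule} is a predetermined positive sequence $l(k)\to0$ with $l(k+1)=\gamma_kl(k)$, where the $\gamma_k$ lie in a finite subset of $(0,1]$. It is \emph{exponential} if $l(k)=O(\rho^k)$ for some $\rho<1$, and \emph{geometric} if $\gamma_k\equiv\gamma$. An \emph{integer controller} is a law
\begin{equation}\label{ctrl}
\varepsilon(k)=Q\Big(\frac{y_p(k)-r(k)+\nu(k)}{l(k)}\Big),\qquad
\bar u(k)=\sum_{j=0}^kG(k,j)\varepsilon(j),\qquad
u(k)=s\,l(k)\bar u(k),
\end{equation}
where $s>0$, $\nu$ is sensor noise, and the matrices $G(k,j)\in\mathbb Z^{w\times p}$ are arbitrary. The perturbations are \emph{admissible} if $\|\nu(k)\|\le l(k)$ and $\|d(k)\|\le l(k)$ for all $k$.

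\begin{definition}\label{def}
The controller \eqref{ctrl} \emph{regulates} if, for every $H$, there is a solution $(\Gamma,V)$ of $\Gamma S=A\Gamma+BV$, $C\Gamma=H$ such that
\begin{equation}\label{goal}
\|x_p(k)-\Gamma v_p(k)\|+\|u(k)-Vv_p(k)\|=O(l(k)),
\end{equation}
uniformly over admissible perturbations and bounded sets of initial conditions.
\end{definition}

\subsection{Finite modulus and the restriction on the exosystem}

Estimate \eqref{goal} gives $y_p(k)-r(k)\to0$. It is also the property that makes the modulus finite in \cite{fk}. Write $\det(zI-S)=\sum_{i=0}^vc_iz^{v-i}$, and let $\bar{\mathbf u}(k)$ be the ciphertext of $\bar u(k)\bmod q$. With $u_a(k)=0$ for $k<0$, the actuator of \cite{fk} computes
\begin{equation}\label{act}
\begin{aligned}
\hat u(k)&=-\frac{1}{s\,l(k)}\sum_{i=1}^vc_iu_a(k-i),\\
u_a(k)&=s\,l(k)\Big(\mathbf{Dec}(\bar{\mathbf u}(k))-\Big\lfloor\frac{\mathbf{Dec}(\bar{\mathbf u}(k))-\hat u(k)+q/2}{q}\Big\rfloor q\Big).
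\end{aligned}
\end{equation}
If the earlier inputs were restored, then $u_a(k)=u(k)$ exactly when
\begin{equation}\label{res}
\frac{1}{s\,l(k)}\sum_{i=0}^vc_iu(k-i)\in[-q/2,q/2)^w .
\end{equation}
The left side is bounded, by \eqref{goal} and the Cayley--Hamilton theorem. Hence every regulating controller runs with a finite modulus on each bounded set of initial conditions. This step works for any real $S$, so any restriction on $S$ must come from the controller.

\textbf{Objectives:} Determine
\begin{enumerate}
\item[1.] the factors $\gamma$ for which a regulating integer controller exists, and how large $q$ must then be;
\item[2.] the exosystems for which one exists under some exponential schedule.
\end{enumerate}

\section{Encrypted tracking control}

With $\bar x=x_p/l$, $\bar r=r/l$ and $\bar d=d/l$, the closed loop reads
\begin{equation}\label{loop}
\bar x(k+1)=\gamma_k^{-1}\big(A\bar x(k)+sB\bar u(k)+\bar d(k)\big),\qquad
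\varepsilon=C\bar x-\bar r+\eta,\qquad \bar u=G\varepsilon ,
\end{equation}
where $\eta$ collects noise and rounding, and $\|\eta(k)\|\le3/2$.

\subsection{Controller design for algebraic modes}

The first lemma is the theorem of \cite{llk}, in multivariable form and with one extra property. The Appendix gives a short proof.

\begin{lemma}\label{stab}
Every stabilizable and detectable real system $(A,B,C)$ is internally stabilized by a time-invariant controller with rational matrices whose state matrix is an integer matrix with no eigenvalue on the unit circle.
\end{lemma}

When the numbers $\lambda_i/\gamma$ are algebraic, let $\mathcal B$ be the set of all their conjugates, and let
\[
\mathcal M:=\prod_{\beta\in\mathcal B}\max\{1,|\beta|\}.
\]

\begin{lemma}\label{design}
Let $\gamma\in(\rho_0,1)$. Suppose that all $\lambda_i/\gamma$ are algebraic integers, and that $\gamma\beta$ is not a zero for any $\beta\in\mathcal B$ with $|\beta|\ge1$. Then a time-invariant controller of finite order with integer matrices regulates under the geometric schedule with factor $\gamma$.
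\end{lemma}

\begin{proof}
Take a monic integer polynomial $m$ with root set $\mathcal B$ and $m(S/\gamma)=0$. Let $(F,F_0)$ consist of $p$ copies of the controllable companion pair of $m$, and put $\tilde v(k+1)=F\tilde v(k)+F_0\varepsilon(k)$. Consider the system with state $(\bar x,\tilde v)$, input $u/l$ and output $(C\bar x,\tilde v)$. It is detectable since $\gamma>\rho_0$.

To see that it is stabilizable, let $(x^T,g^T)$ be a left eigenvector with eigenvalue $z$, where $|z|\ge1$ and $x^TB=0$. The case $g=0$ contradicts $\gamma>\rho_0$. If $g\ne0$, then $z\in\mathcal B$ and $g^TF_0\ne0$. The row $(x^T/\gamma,g^TF_0)$ then shows that $\gamma z$ is a zero, which is excluded.

Stabilize this system by Lemma \ref{stab}. Multiply the state of the stabilizer by a common denominator of its input matrices, and let $1/s$ be a common denominator of the resulting output and feedthrough matrices. Together with $\tilde v$, this is a controller with integer matrices.

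The closed-loop matrix is Schur and $|\lambda_i/\gamma|>1$, so the unperturbed loop has a solution that is linear in $v_p/l$. In companion form, $\varepsilon$ is obtained by applying $m$ of the forward shift to $p$ coordinates of $\tilde v$. Since $m(S/\gamma)=0$, this solution has $\varepsilon=0$, and it provides $(\Gamma,V)$. The deviation from it obeys a Schur system driven by the bounded signals $\eta$ and $\bar d$, which proves \eqref{goal}.
\end{proof}

\subsection{Integer relations in an arbitrary controller}

Let $P$ be the strictly causal operator $\bar u\mapsto C\bar x$ of the process in \eqref{loop}, with $\bar x(0)=0$ and $\bar d=0$. Define
\[
D:=(I-PG)^{-1},\qquad E:=(I-GP)^{-1},\qquad T:=GD=EG .
\]
Then $D=I+PT$ and $E=I+TP$, and both have identity diagonal blocks.

A \emph{mode} is a sequence $\xi(k)=\lambda^k\psi/l(k)$, where $\lambda$ is an eigenvalue of $S$ and $0\ne\psi\in\mathbb C^w$. It is \emph{generated} if $G\varepsilon-\xi$ is bounded for some bounded complex sequence $\varepsilon$.

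\begin{lemma}\label{bdd}
Suppose that \eqref{ctrl} regulates.
\begin{enumerate}
\item[(a)] For $\bar x(0)=0$ and $\bar r=0$, the linear map $(\eta,\bar d)\mapsto(\bar x,\bar u)$ defined by \eqref{loop} is bounded. In particular, $D$, $E$, $T$ and $PE$ have norms at most some $\kappa<\infty$.
\item[(b)] Each eigenvalue of $S$ has $p$ generated modes with linearly independent vectors $\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The noise can turn each entry of $\varepsilon(j)$ into any integer at distance less than $3/2$ from the corresponding entry of $C\bar x(j)$. We can therefore, successively in $j$, give each entry of $\eta(j)$ a prescribed sign and a magnitude of at least $1/2$. Fix a row of the map, and give $\eta$ and $\bar d$ the signs of this row, with $\pm1$ entries in $\bar d$. The resulting signal value is at least half of the absolute row sum, and \eqref{goal} bounds it uniformly. This bounds $T$ and $D$. For $\eta=0$ and $\bar d=sBf$ one has $\bar u=(E-I)f$ and $C\bar x=PEf$, which bounds $E$ and $PE$.

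(b) Let $Sv_0=\lambda v_0$ with $v_0\neq0$. Run the loop from $v_p(0)=\operatorname{Re}v_0$ and from $v_p(0)=\operatorname{Im}v_0$, and combine the two runs linearly. By \eqref{goal}, $\varepsilon$ and $G\varepsilon-\lambda^k\psi/l(k)$ are bounded, where $\psi=Vv_0/s$. Moreover, $C(\lambda I-A)^{-1}BVv_0=Hv_0$, and the vectors $Hv_0$ span $\mathbb C^p$ as $H$ varies.
\end{proof}

Given $N$, $J$ and $k\ge J$, the subscript $+$ denotes restriction to the times $k,\dots,k+N-1$, and $-$ denotes restriction to $k-J,\dots,k-1$. Thus $G_{+-}$ describes the effect of the recent past on the near future. The next lemma shows that generated modes obey exact integer recurrences, with a leading term that we can largely prescribe.

\begin{lemma}\label{rel}
Suppose that the schedule is exponential and the conclusion of Lemma \ref{bdd}(a) holds. Fix finitely many generated modes, an integer $M\ge1$ and $\phi>0$. For every sufficiently large $N$ there is a time $k\ge1$ with the following property.

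For every $\mathcal I\subset\{0,\dots,N-1\}$ with $|\mathcal I|\ge\phi N$ and every choice of channels $j(i)\in\{1,\dots,w\}$, $i\in\mathcal I$, there are $i_*\in\mathcal I$ and an integer row $a=[a_0\ \cdots\ a_{N-1}]$, $a_i\in\mathbb Z^{1\times w}$, such that, with $b:=aE_{++}^{-1}$,
\begin{enumerate}
\item[(i)] $a\xi_+=0$ for each of the fixed modes $\xi$;
\item[(ii)] $a_{i_*}=b_{i_*}=M\mathbf e_{j(i_*)}$, and $a_i=b_i=0$ for $i>i_*$;
\item[(iii)] the entries of $b_i$ have magnitude less than $M+1$ for $i\in\mathcal I$, and less than $1$ for $i\notin\mathcal I$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a time at which past and future are weakly coupled.} Put
\[
\mu(k,h):=|T(k,k-h)|_\Sigma+|E(k,k-h)|_\Sigma\quad(0\le h\le k),
\]
and $\mu(k,h):=0$ for $h>k$. Then $\sum_h\mu(k,h)\le2w\kappa$. By a diagonal argument, there is a sequence of horizons $K\to\infty$ along which $\bar\mu(h):=\lim K^{-1}\sum_{k<K}\mu(k,h)$ exists for every $h$. Since $\sum_h\bar\mu(h)\le2w\kappa$,
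\[
\delta_N:=\frac1N+\frac1N\sum_{i=0}^{N-1}\sum_{h>i}\bar\mu(h)\longrightarrow0\qquad(N\to\infty).
\]
For fixed $N$ and $J$, the average of $|T_{+-}|_\Sigma+|E_{+-}|_\Sigma$ over $J\le k<K$ tends to $\sum_{i<N}\sum_{h=i+1}^{i+J}\bar\mu(h)$, which is less than $N\delta_N$.

The schedule is exponential and has finitely many factors. Hence there is $\theta>0$ such that, for large $K$, at least $3\theta K$ of $\gamma_0,\dots,\gamma_{K-1}$ are less than one. It follows that, for a proportion at least $2\theta-o(1)$ of the times $J\le k<K$, at least $\theta J$ of $\gamma_{k-J},\dots,\gamma_{k-1}$ are less than one. By Markov's inequality, $|T_{+-}|_\Sigma+|E_{+-}|_\Sigma$ exceeds $N\delta_N/\theta$ for a proportion at most $\theta+o(1)$. Thus, for all $N,J\ge1$, some $k\ge J$ satisfies
\begin{equation}\label{cut}
|T_{+-}|_\Sigma+|E_{+-}|_\Sigma\le N\delta_N/\theta,\qquad l(k)\le\gamma_*^{\theta J}\,l(k-J),
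\end{equation}
where $\gamma_*$ is the largest factor below one. From now on, $N$ is any integer with
\begin{equation}\label{N}
(M+1)\kappa\delta_N/\theta<\phi\ln2 .
\end{equation}
This condition does not involve $J$, which will be chosen last.

\emph{Step 2: an integer row that annihilates $G_{+-}$.} The identity $EG=T$ gives $E_{++}G_{+-}+E_{+-}G_{--}=T_{+-}$. Since $G_{--}D_{--}=T_{--}$,
\begin{equation}\label{W}
W:=E_{++}G_{+-}D_{--}=T_{+-}D_{--}-E_{+-}T_{--},\qquad |W|_\Sigma\le\kappa N\delta_N/\theta .
\end{equation}
In $b=aE_{++}^{-1}$, the block $b_i$ equals $a_i$ plus a function of $a_{i+1},\dots,a_{N-1}$. For each $\sigma\in\{0,1\}^{\mathcal I}$, we can therefore choose integer blocks $a_{N-1},\dots,a_0$, in this order and uniquely, so that
\[
b_i-M\sigma_i\mathbf e_{j(i)}\in[0,1)^w\quad(i\in\mathcal I),\qquad b_i\in[0,1)^w\quad(i\notin\mathcal I).
\]
Let $W_h$ be the absolute sum of column $h$ of $W$. Entry $h$ of $bW$ lies in an interval of length $(M+1)W_h$ that does not depend on $\sigma$. The rows $bW$ are thus covered by at most
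\[
\prod_h\big(1+(M+1)W_h\big)\le e^{(M+1)|W|_\Sigma}<2^{|\mathcal I|}
\]
half-open unit cubes, by \eqref{N} and \eqref{W}. So two vectors $\sigma\ne\sigma'$ lead to the same cube. Let $i_*$ be the largest index at which they differ, say with $\sigma_{i_*}=1$, and let $a,b$ now denote the differences of the corresponding rows. Properties (ii) and (iii) hold by construction.

All entries of $aG_{+-}D_{--}=bW$ have magnitude less than one. If the integer row $aG_{+-}$ were nonzero, multiplication by $D_{--}$ would leave its last nonzero block unchanged, a contradiction. Hence $aG_{+-}=0$.

\emph{Step 3: the row annihilates the modes.} Let $\xi=G\varepsilon+\epsilon$ be one of the modes, with $\varepsilon$ and $\epsilon$ bounded. Then $E\xi=T\varepsilon+E\epsilon$ and $PE\xi=(D-I)\varepsilon+PE\epsilon$ are bounded. Let $\xi'$ be $\xi$ with its values before time $k-J$ replaced by zero, and put $y:=E\xi'$. The sequence $\|\xi(\cdot)\|$ is positive and nondecreasing. Therefore $y$ and $Py$ vanish before $k-J$ and are bounded by $\kappa_1\|\xi(k-J)\|$, with $\kappa_1$ independent of $k$ and $J$. From $\xi'=y-GPy$ and $aG_{+-}=0$, we get
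\[
a\xi_+=b\big(E_{++}y_+-T_{++}(Py)_+\big).
\]
Divide by $\lambda^k/l(k)$, and use (iii) and \eqref{cut}:
\begin{equation}\label{small}
\Big|\sum_{i<N}a_i\psi\,\lambda^i\frac{l(k)}{l(k+i)}\Big|\le2\kappa\kappa_1wN(M+1)\|\psi\|\,\gamma_*^{\theta J}.
\end{equation}
The integer row $a=bE_{++}$ satisfies $|a|_\Sigma\le\kappa wN(M+1)$, and there are finitely many patterns $(\gamma_k,\dots,\gamma_{k+N-2})$. The left side of \eqref{small} thus lies in a finite set that does not depend on $k$, $J$, $\mathcal I$ or the channels. For large $J$ it must be zero, which proves (i).
\end{proof}

\subsection{Admissible zooming-in factors, exosystems and modulus}

We can now meet the first objective.

\begin{theorem}\label{th1}
Let $\gamma\in(\rho_0,1)$, and suppose that the process has no zero of modulus $\gamma$. For the geometric schedule with factor $\gamma$, the following are equivalent.
\begin{enumerate}
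\item[(a)] Some integer controller regulates.
\item[(b)] Some time-invariant controller of finite order with integer matrices regulates.
\item[(c)] All $\lambda_i/\gamma$ are algebraic integers, and $\gamma\beta$ is not a zero for any $\beta\in\mathcal B$ with $|\beta|>1$.
\end{enumerate}
Moreover, suppose that an integer controller regulates, and that the actuator \eqref{act} restores its input for zero initial conditions and all admissible perturbations. Then
\begin{equation}\label{q}
q\ \ge\ \frac{2\,(\mathcal M^{p/w}-1)}{s\,\|B\|}\,\prod_{i=1}^v\Big(\frac{|\lambda_i|}{\gamma}-1\Big).
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{design} gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is clear. Assume (a), and fix the modes of Lemma \ref{bdd}(b). Given $M$ and $\mathcal I$, apply Lemma \ref{rel} with the constant channel $j(i)\equiv j$, for each $j=1,\dots,w$. This yields rows $a^j,b^j$ with leading indices $i_j$. Let $R(z)$ be the integer matrix polynomial whose $j$-th row is $\sum_ia_i^jz^i$. By (i), the kernel of $R(\lambda_i/\gamma)$ has dimension at least $p$.

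\emph{Integrality.} Take $M=1$ and $\mathcal I=\{0,\dots,N-1\}$. By (ii), $\det R$ is monic. It vanishes at each $\lambda_i/\gamma$, so these are algebraic integers.

\emph{The conjugates.} For $M=1,2,\dots$, take $\phi=1/(3M)$, a sufficiently large $N\ge6M$, and let $\mathcal I$ consist of the multiples of $M$ in $[N/2,N)$. Let $\Phi_M(z)$ be the matrix whose $j$-th row is
\[
\mathbf e_j\sum_{h=0}^{i_j}E(k+i_j,k+i_j-h)z^{-h}.
\]
Fix $\beta\in\mathcal B$ with $|\beta|>1$. For $\psi\in\mathbb C^w$, put $\zeta:=(\beta^i\psi)_{0\le i<N}$ and $y:=E_{++}\zeta$. Then
\begin{equation}\label{Phi}
\mathbf e_j\Phi_M(\beta)\psi=\beta^{-i_j}\mathbf e_jy_{i_j},\qquad \|y_i\|\le\kappa|\beta|^i\|\psi\| .
\end{equation}
The minors of $R$ are integer polynomials, so $\ker R(\beta)$ also has dimension at least $p$. For $\psi$ in this kernel, $b^jy=a^j\zeta=0$. Isolating the term $i=i_j$ and using (ii), (iii) and \eqref{Phi}, we obtain
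\[
\|\Phi_M(\beta)\psi\|\le w\kappa\Big(\frac1{M(|\beta|-1)}+\frac1{|\beta|^M-1}\Big)\|\psi\| .
\]
Let $M\to\infty$ along a subsequence on which all coefficients of $\Phi_M$ converge, as do $p$ orthonormal vectors in each of the kernels. The limit $\Phi$ is analytic in $|z|>1$ and satisfies
\begin{equation}\label{lim}
\Phi(\infty)=I,\qquad\|\Phi(z)\|\le\|E\|,\qquad\dim\ker\Phi(\beta)\ge p\quad(\beta\in\mathcal B,\ |\beta|>1).
\end{equation}

\emph{The zeros.} Suppose that $\gamma\beta$ is a zero for such a $\beta$. The kernel of the matrix in \eqref{ros} at $z=\gamma\beta$ has dimension at least $w-p+1$. Since $|\gamma\beta|>\rho_0$, its elements $(x,\psi)$ are determined by $\psi$. From the state $\bar x(k)=sx$, the input $\zeta$ produces zero output. Hence $-P_{++}\zeta$ is the free output from that state, which is the open-loop output caused by the single disturbance $\bar d(k-1)=\gamma sx$. Consequently, $-T_{++}P_{++}\zeta$ is the closed-loop response $\bar u_+$ to this disturbance. By Lemma \ref{bdd}(a), $y-\zeta=T_{++}P_{++}\zeta$ is bounded independently of $k$ and $N$. As $i_j\ge N/2\to\infty$, \eqref{Phi} gives $\Phi(\beta)\psi=\psi$ on a space of dimension at least $w-p+1$. This contradicts \eqref{lim} and proves (c).

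\emph{The modulus.} By \eqref{lim}, $\det\Phi$ equals one at infinity, is bounded by $\|E\|^w$, and vanishes to order at least $p$ at each $\beta\in\mathcal B$ with $|\beta|>1$. Jensen's inequality gives $\|E\|^w\ge\mathcal M^p$. For zero initial conditions and $\bar d=Bf/\|B\|$ with $\|f(k)\|\le1$, one has $\bar u=(E-I)f/(s\|B\|)+T\eta$. Choose the signs of $f$ and $\eta$ as in Lemma \ref{bdd}. The supremum of $\|\bar u(k)\|$ over all times and admissible perturbations is then at least $(\mathcal M^{p/w}-1)/(s\|B\|)$.

The left side of \eqref{res} is obtained from the bounded sequence $\bar u$ by the filter $\prod_i(1-\lambda_i\gamma^{-1}z^{-1})$. By the triangle inequality, its $i$-th factor multiplies the supremum norm by at least $|\lambda_i|/\gamma-1$. This proves \eqref{q}.
\end{proof}

\begin{remark}
For a constant reference, a rational factor in Theorem \ref{th1} must be one of $1/2,1/3,\dots$, so a hidden mode at $0.6$ excludes all rational $\gamma>\rho_0$. The factor $\gamma=(\sqrt5-1)/2$ still works, by Lemma \ref{design}, because the other conjugate of the golden ratio lies inside the unit circle. Note also that \eqref{q} is a necessary condition, whereas the bound on $q$ in \cite{fk} is a sufficient one for a particular design.
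\end{remark}

The main result removes the choice of $\gamma$ and allows variable zooming.

\begin{theorem}\label{th2}
The following are equivalent.
\begin{enumerate}
\item[(a)] Some integer controller regulates under some exponential schedule.
\item[(b)] For a dense set of $\gamma\in(\rho_0,1)$, a time-invariant controller of finite order with integer matrices regulates under the geometric schedule with factor $\gamma$.
\item[(c)] All ratios $\lambda_i/\lambda_j$ are algebraic.
\end{enumerate}
In particular, if $S$ is the planar rotation by $\omega$, these statements hold if and only if $\cos\omega$ is algebraic.
\end{theorem}

\begin{proof}
The implication (b)$\Rightarrow$(a) is clear.

(a)$\Rightarrow$(c). Suppose that $\lambda_2/\lambda_1$ is transcendental. Let $\mathbb F$ be the field generated by $\lambda_1$, $\lambda_2$ and the finitely many factors $\gamma_k$. Complete $\lambda_2/\lambda_1$ to a transcendence basis of $\mathbb F$, take the order of vanishing in this variable, and extend it to the finite extension $\mathbb F$. This gives a real-valued valuation $\val$ on $\mathbb F$ that is trivial on $\mathbb Q$ and has $\val(\lambda_2/\lambda_1)=1$. Nonzero elements with distinct valuations are linearly independent over $\mathbb Q$.

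Let $\Lambda>0$ be the largest of the finitely many numbers $|\val(\lambda_t/\gamma_k)|$, $t=1,2$. Apply Lemma \ref{rel} to one generated mode $\xi^t$ for each of $\lambda_1,\lambda_2$, with $M=1$ and $\phi=1/(4\Lambda w)$. Put $\pi_t(i):=\lambda_t^i\,l(k)/l(k+i)$. The sequences $\val\pi_t(i)$ start at zero, have steps of size at most $\Lambda$, and differ by $N-1$ at $i=N-1$. For one $t$, the sequence therefore takes at least $(N-1)/(2\Lambda)$ distinct values. The entries of $\xi^t_+$ span a $\mathbb Q$-vector space of at least this dimension.

Let $\mathcal I$ be the set of $i<N$ for which some entry $j(i)$ of $\xi^t(k+i)$ is outside the rational span of the entries of $\xi^t(k),\dots,\xi^t(k+i-1)$. Each time adds at most $w$ dimensions, so $|\mathcal I|\ge(N-1)/(2\Lambda w)\ge\phi N$. But (i) and (ii) of Lemma \ref{rel} express entry $j(i_*)$ of $\xi^t(k+i_*)$ as an integer combination of those earlier entries. This is a contradiction.

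(c)$\Rightarrow$(b). Since $S$ is real, $\bar\lambda_1$ is an eigenvalue, and $(\lambda_1/|\lambda_1|)^2=\lambda_1/\bar\lambda_1$ is algebraic. Hence there is a positive integer $N_0$ for which all $\alpha_i:=N_0\lambda_i/|\lambda_1|$ are algebraic integers. Let $\mathbb K\subset\mathbb C$ be a finite Galois extension of $\mathbb Q$ that contains them and $\sqrt2$, and let $\mathbb K_0:=\mathbb K\cap\mathbb R$. For a positive algebraic integer $\chi\in\mathbb K_0$, set $\gamma:=|\lambda_1|/(N_0\chi)$. Then $\lambda_i/\gamma=\chi\alpha_i$ is an algebraic integer, and the points of $\gamma\mathcal B$ are
\[
\frac{|\lambda_1|}{N_0}\,\tau(\alpha_i)\,\frac{\tau(\chi)}{\chi},\qquad\tau\in\operatorname{Gal}(\mathbb K/\mathbb Q).
\]
By Lemma \ref{design}, it suffices to find, in any open interval of positive numbers, a $\chi$ for which none of these points is a zero.

If $\tau$ is the identity or complex conjugation, the point is an eigenvalue of $S$ and thus not a zero. Any other $\tau$ fixes $1$ but does not fix $\mathbb K_0$ pointwise. Each equation $\tau(\chi)=c\chi$, $c\in\mathbb C$, then defines a proper $\mathbb Q$-subspace of $\mathbb K_0$. So $\chi$ only has to avoid a finite number $n_0$ of proper subspaces.

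Pick $\chi_0\in\mathbb Z[\sqrt2]$ in the interval, and a $\mathbb Q$-basis $\chi_1,\chi_2,\dots$ of $\mathbb K_0$ made of algebraic integers. After the basis is multiplied by a high power of $\sqrt2-1$, the grid $\chi_0+\sum_{j\ge1}m_j\chi_j$, $m_j\in\{0,\dots,n_0\}$, lies in the interval. A proper subspace contains at most a fraction $1/(n_0+1)$ of the grid, so some grid point avoids them all.

Finally, $e^{2\mathrm i\omega}$ is algebraic exactly when $\cos\omega$ is.
\end{proof}

\begin{remark}
Feedforward of the reference does not avoid the obstruction if the process gain is uncertain. Consider $\bar u=G\varepsilon_y+g$, where $\varepsilon_y=Q((y_p+\nu)/l)$ and $g$ is any integer sequence determined by the reference. The controller of \cite{fk} has this form. Suppose that it achieves \eqref{goal} for one $H$ with $(S,H)$ observable, and for two input matrices $B$ and $cB$, $c\notin\{0,1\}$, with steady-state gains $V$ and $V'$.

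Lemma \ref{bdd}(a) then follows by subtracting two runs with opposite signs. Subtracting the runs on the two processes cancels $g$ and leaves a bounded input to $G$. This gives a generated mode with $\psi=(V-V')v_0/s$ for each eigenvector $v_0$ of $S$; here $\psi\ne0$ because $sC(\lambda I-A)^{-1}B\psi=(1-1/c)Hv_0$. The integrality step of Theorem \ref{th1} and the implication (a)$\Rightarrow$(c) of Theorem \ref{th2} use only one mode per eigenvalue, so both remain valid.
\end{remark}

\begin{remark}
The theorems concern integer-linear laws that meet \eqref{goal}. They do not cover loops that converge more slowly than $l(k)$, re-encryption, or an actuator that adds real-valued dynamics of its own instead of restoring $\bar u$.
\end{remark}

\subsection{Transcendental frequencies and a slower solution}

Theorem \ref{th2} excludes almost every frequency. We now show that this is a restriction on the rate. The idea is to delay by longer and longer approximate periods of the reference, since a delay has integer coefficients whatever its length.

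\begin{proposition}\label{prop}
Suppose that the unit circle contains all eigenvalues of $S$ and no zero of the process. For every $\alpha>0$, some time-varying integer controller regulates under the schedule $l(k)=2^{-\lfloor\alpha\log_2(k+1)\rfloor}$. Hence $y_p(k)-r(k)=O(k^{-\alpha})$, with a finite modulus on each bounded set of initial conditions.
\end{proposition}

\begin{proof}
Put $e:=y_p-r$ and $e_q:=l\varepsilon=e+O(l)$. The ratio $l(j)/l(k)$ is an integer for $j\le k$. So any causal linear law from $e_q$ to $u$ whose coefficients are rational with a common denominator is of the form \eqref{ctrl}.

Fix an integer $\ell\ge v(\alpha+2v+1)$. For a filter $X=\sum_{j\in\mathbb Z}X_jz^{-j}$, let $\|X\|_\alpha:=\sum_j(1+|j|)^\alpha\|X_j\|$. This norm is submultiplicative. It also bounds the gain of $X$ in the norm $\sup_{k\ge0}(k+1)^\alpha\|\cdot\|$, for sequences that vanish at negative times.

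Let $u=K_0e_q+f$, with $K_0$ from Lemma \ref{stab}, and let $P_c$ be the stable transfer matrix from $f$ to $e$. It has full row rank on the unit circle, since the process has no zero and $K_0$ has no pole there. The right inverse $P_c^*(P_cP_c^*)^{-1}$ has real, exponentially decaying Fourier coefficients. Truncating and rounding them gives $L=\sum_{|j|\le h}L_jz^{-j}$ with rational coefficients such that
\[
\Delta:=I-P_cL\quad\text{satisfies}\quad\|\Delta\|_\alpha\le2^{-\ell-\alpha-1}.
\]
Set $f=z^{-h}Lg$, where $g$ is a new input. The transfer matrix $z^{-h}(I-\Delta)$ from $g$ to $e$ is causal, stable and invertible at the eigenvalues of $S$. For each $H$, the unperturbed loop therefore has a solution, linear in $v_p$, with $e=0$ and $g=\Theta v_p$ for some matrix $\Theta$. Put $\tilde g(k):=g(k)-\Theta v_p(k)$ for $k\ge0$, and zero before. The deviations of $x_p$ and $u$ from this solution are stable filters of $\tilde g$ plus $O(l)$. It thus suffices to achieve $\tilde g=O(l)$. Likewise,
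\begin{equation}\label{est}
g(k)-e_q(k+h)=\Theta v_p(k)+(\Delta\tilde g)(k)+O(l(k)).
\end{equation}

By Dirichlet's simultaneous approximation theorem, for $k\ge k_0:=2\ell(h+1)$ there is a positive multiple $N_k$ of $h+1$ with $N_k\le k/(2\ell)$ and $|\lambda_i^{N_k}-1|=O(k^{-1/v})$ for all $i$. Set $g(k)=0$ for $k<k_0$, and otherwise
\[
g(k)=-\sum_{i=1}^{\ell}(-1)^i\binom{\ell}{i}\big[g(k-iN_k)-e_q(k-iN_k+h)\big].
\]
This law is causal and has integer coefficients, so the whole controller is of the form \eqref{ctrl}. By \eqref{est},
\[
\tilde g(k)=-\Theta(I-S^{-N_k})^\ell v_p(k)-\sum_{i=1}^\ell(-1)^i\binom\ell i(\Delta\tilde g)(k-iN_k)+O(l(k)).
\]
On each Jordan block, $I-S^{-N_k}$ is a scalar of size $O(k^{-1/v})$ plus a nilpotent matrix whose powers are $O(k^v)$ and vanish from the $v$-th on. Since $v_p(k)=O(k^v)$, the first term is $O(k^{2v+1-\ell/v})=O(l(k))$. The sum involves $\tilde g$ only before time $k$, and $k-iN_k\ge k/2$. The bound on $\|\Delta\|_\alpha$ therefore gives
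\[
(k+1)^\alpha\|\tilde g(k)\|\le\tfrac12\max_{0\le j<k}(j+1)^\alpha\|\tilde g(j)\|+O(1).
\]
By induction, $\tilde g=O(l)$. The claim on the modulus follows from Section 2.3.
\end{proof}

\section{Numerical example}

Consider $x_p(k+1)=u(k)+d(k)$ and $y_p=x_p$, sampled at $1$~kHz, with a sinusoidal reference.

\emph{A reference at $50$ Hz.} Here $\omega=\pi/10$. For $\gamma=1/2$, the set $\mathcal B$ consists of twice the eight primitive $20$th roots of unity, so $\mathcal M=2^8$. With $s=1$ and $t=z^{-1}$, take
\[
G=\frac{-2t+8t^3-32t^5+128t^7}{1-4t^2+16t^4-64t^6+256t^8}.
\]
Since $P=2t$, the operator $T$ is the numerator of $G$, and $\|T\|=170$. The perturbations contribute at most $170\,(3/2+2)=595$ to $\bar u$. The filter in \eqref{res} has norm $5+4\cos\omega<8.81$, and $2\cdot595\cdot8.81<2^{14}$. Thus $q=2^{14}$ suffices when $l(0)$ is large compared with the initial conditions. The necessary bound \eqref{q} is $q\ge510$.

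\emph{A reference at $50.1$ Hz.} Now $e^{\mathrm i\omega}$ is a primitive root of unity of order $10^4$, which has $4000$ conjugates. For $\gamma=1/2$ and $s\le1$, \eqref{q} forces $q\ge2^{4000}$ on the actuator \eqref{act}, whichever regulating integer controller is used.

\emph{A reference at $300$ rad/s.} Here $\omega=0.3$, and $\cos\omega$ is transcendental by the Hermite--Lindemann theorem. No integer controller regulates under an exponential schedule, while every polynomial rate is attainable.

\emph{Resonance with a conjugate.} Return to $50$~Hz, and replace the process by a minimal realization of $(z^2-2\cos(3\pi/10)z+1)/z^3$, which has a notch at $150$~Hz. This is no obstacle in classical regulation. However, $e^{3\pi\mathrm i/10}$ is a conjugate of $e^{\pi\mathrm i/10}$, so Theorem \ref{th1} excludes every rational $\gamma$. By Theorem \ref{th2}, a dense set of irrational factors works.

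\section{Conclusions}

This paper studied which references an integer controller can track to within a bounded number of quantization steps, under perturbations of one step. Under Assumption \ref{ass} and with finitely many zooming-in factors, an exponential rate is possible exactly when the eigenvalues of the exosystem have algebraic ratios. Time variation and unlimited memory do not enlarge this class. With a constant factor, the unstable Galois conjugates of the reference modes restrict the zeros of the process and the modulus of the Cayley--Hamilton actuator. For exosystems with spectrum on the unit circle and processes without zeros there, every polynomial rate remains attainable. The rates between polynomial and exponential are left open.

\section*{Appendix}

We prove Lemma \ref{stab} by interpolation with a zero-free function, as in strong stabilization \cite{youla}. It suffices to stabilize the controllable and observable part of the system, which we may assume to be nontrivial. For a minimal triple $(A,B,C)$, there are a real gain $K_1$, a column $g_1$ and a row $g_2$ such that $(A+BK_1C,Bg_1,g_2C)$ is minimal \cite{brasch}. Write its transfer function as $b(t)/a(t)$ with $t=z^{-1}$ and $a(t)=\det(I-t(A+BK_1C))$. The polynomials $a$ and $b$ are coprime, with $a(0)=1$ and $b(0)=0$.

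Choose a nonzero real polynomial $h$ with $t\,a(t)h(t)=1$ at the nonzero roots of $b$. After a small perturbation, $h$ has rational coefficients and no root on $|t|=1$, and $\operatorname{Re}(t\,a\,h)>0$ at those roots. Put $d_c:=1+N_1t\,h$, where $N_1$ is a large multiple of the denominators of $h$. Then $d_c$ is an integer polynomial with no root on $|t|=1$, and $\operatorname{Re}(a\,d_c)>0$ at every root of $b$.

Let $g$ be a real polynomial that interpolates the principal logarithm of $a\,d_c$ at the roots of $b$, with multiplicities. The function $(a\,d_c-e^g)/b$ is entire. If $n_c$ is its Taylor polynomial of sufficiently high degree, then $a\,d_c-b\,n_c$ is uniformly close to $e^g$ on $|t|\le1$, and so has no root there.

Thus $n_c/d_c$ is a stabilizing controller. Since $d_c(0)=1$, it has a realization with an integer companion state matrix, which has no eigenvalue on the unit circle. Combine it with $K_1$, $g_1$ and $g_2$. Stability is an open condition, so all matrices other than the state matrix can be replaced by nearby rational ones. \qed

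\end{document}
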